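# The Small Strata of Isotonic Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic conformal inference works inside the level sets of an isotonic calibrator. A level set with few observations can produce an infinite interval or an unreliable selection. We determine the law of these small level sets. For continuous responses whose conditional density varies regularly with the score, the level sets of bounded size converge in total variation to an explicit Poisson process, whether or not the regression function is monotone. The number of size $k$ has limiting mean $C_k/k$. In monotone exponential family models, $C_k$ is the Shtarkov integral of universal coding. This extends the Sparre Andersen law from pure noise to regression.

We deduce the exact asymptotic probability of an infinite interval, and prove a finite-sample bound of sharp order $\alpha^{-3/2}/n$. For selection at level $q$ in a Gaussian linear model, small strata raise the worst-case limiting pooled false discovery rate to order $q^{2/3}/\log^{1/3}(1/q)$. Discarding them restores asymptotic control.

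## 1 Introduction

Decisions based on a predicted value call for uncertainty statements that hold at that value. Bensimon, Liu, Yu, Kolaczyk and Yang (2026) obtain such statements by fitting an isotonic calibrator on one sample and running conformal inference within its level sets on another. Their guarantees hold in every stratum, however small. In a very small stratum, though, coverage is achieved by returning the whole real line, and a selection may rest on almost no data.

With $n$ fitting observations and a smooth increasing signal, a typical level set contains of order $n^{2/3}$ of them. One might therefore expect the small ones to disappear. Writing $N_k$ for the number of level sets with exactly $k$ fitting observations, we ask:

$$
\begin{aligned}
&\text{(i) Small strata:} &&\text{what is the limit law of } (N_1,N_2,\dots)\,?\\
&\text{(ii) Their cost:} &&\text{how large are } \mathbb P(\widehat C(X)=\mathbb R) \text{ and the pooled false discovery rate?}
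\end{aligned}
$$

Small strata turn out to persist, throughout the prediction range. In Gaussian regression with noise level $\sigma$ and a mean that increases by $V$,

$$
N_k\ \Rightarrow\ \mathrm{Poisson}\Big(\frac1k+\frac{V}{\sigma\sqrt{2\pi k}}\Big),\qquad\text{independently over }k.
$$

The limit involves neither the design distribution nor the shape of the mean.

**Table 1.** *Results on the level sets of isotonic regression.*

| Setting | Quantity | Result |
|---|---|---|
| No signal | $N_k$ | Poisson$(1/k)$ limit (Sparre Andersen, 1954; Goldie, 1989) |
| Monotone signal, Gaussian noise | $\sum_k N_k$ | Mean $O(n^{1/3})$ (Meyer and Woodroofe, 2000) |
| Binary responses, worst case | $\sum_k N_k$ | $\sim 3(4\pi^2)^{-1/3}n^{2/3}$ (Rossellini et al., 2026) |
| General regular signal | $N_k$ | Poisson$(C_k/k)$ limit (Theorem 1) |

**Contributions.**

- **The law of the small level sets.** We find the joint limit of their sizes, responses, locations and masses (Theorem 1), and identify $C_k$ in standard models (Proposition 1).
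- **Uninformative intervals.** We compute their exact asymptotic probability (Theorem 2). We also give a finite-sample bound of sharp order that needs no regularity of the regression function (Theorem 3).
- **Pooled selection error.** We determine how far small strata inflate the pooled false discovery rate (FDR) in a Gaussian linear model (Theorem 4). A minimum stratum size controls the excess uniformly in the sample size (Theorem 5).

## 2 Background and Related Works

### 2.1 Isotonic Conformal Inference

Let $S=f(X)$ be the score of a fixed predictor. We have a fitting sample $\mathcal D_1$ of size $n$, a second sample $\mathcal D_2$ of size $n_2$, and $m$ test points. Only the order of the scores matters, so we take $S$ uniform on $[0,1]$. Let $S_{(1)}<\dots<S_{(n)}$ be the fitting scores, with responses $Y_{[1]},\dots,Y_{[n]}$. Put $S_{(0)}=0$ and $S_{(n+1)}=1$.

A *block* is a level set $\{a+1,\dots,a+k\}$ of the least squares isotonic fit to these responses. Its *stratum* is $[S_{(a+1)},S_{(a+k+1)})$, and its *mass* is the length of that interval. The fit is undetermined on $[0,S_{(1)})$, which we treat as a separate *initial stratum*. This convention enters the constants in Theorems 2 and 4(a).

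Let $\nu_v$ be the number of points of $\mathcal D_2$ in stratum $v$. Building on van der Laan and Alaa (2024), Bensimon et al. (2026) define two prediction procedures, sICP and tICP. At miscoverage level $\alpha<1/2$, both fall back on the whole response space exactly when

$$
\nu_v<d:=\lceil1/\alpha\rceil-1.
$$

We call such an interval *uninformative*.

Their Isotonic Conformal Selection (ICS) is a stratified version of the method of Jin and Candès (2023). A candidate is null if its response is at most a threshold $c$. If $z_v$ of the $\nu_v$ points are null, candidate $j$ in stratum $v$ receives the $p$-value

$$
\frac{z_v+U_j}{\nu_v+1}.
$$

The $U_j$ are independent uniforms in the randomized version and equal one in the deterministic version. The Benjamini–Hochberg (BH) procedure is run at level $q$ in each stratum.

Bensimon et al. prove FDR control within strata. They also give a three-stratum example in which the pooled selection set $\mathcal R$ has FDR above $0.257$ at $q=0.25$. Their experiments approximate the isotonic fit by a tree with a minimum leaf size. We study the exact fit used in their algorithms and theorems.

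### 2.2 Level Sets of Isotonic Regression

When the responses are continuous and independent of the scores, the block sizes are distributed as the cycle lengths of a uniform permutation (Sparre Andersen, 1954; Spitzer, 1956; Goldie, 1989). The closest work to ours is Abramson and Pitman (2011, Theorems 7 and 9). They show that the excursions of an i.i.d. random walk from its concave majorant form a Poisson process when the walk has geometric or infinite length. These results rely on exchangeable increments, which a signal destroys.

With a signal, the results we know concern the total number of blocks (Table 1), the probability of a breakpoint at a given position (Dai et al., 2020), or the Brownian limit at scale $n^{2/3}$ (Groeneboom, 1989, 2011). Blocks of bounded size are invisible at that scale. We know of no earlier limit law for them in the interior of a nonconstant regression function.

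## 3 The Small Level Sets

Call $y\in\mathbb R^k$ *irreducible* if each of its initial segments has mean at least the overall mean $\bar y$. Let $\mathcal E_k$ be the set of such vectors. The responses in a block always form an irreducible vector.

Write $p_s$ for the density of $Y$ given $S=s$, and $\theta(s)$ for its mean. Define

$$
s_*(u)=\min\,\operatorname*{arg\,min}_{s\in[0,1]}\int_0^s(\theta(t)-u)\,dt,
\qquad
\lambda(y)=\prod_{j=1}^k p_{s_*(\bar y)}(y_j),
\qquad
C_k=\int_{\mathbb R^k}\lambda(y)\,dy.
$$

If $\theta$ is continuous and strictly increasing, then $s_*=\theta^{-1}$, extended by $0$ and $1$ outside the range of $\theta$.

The role of $\lambda$ comes from a deletion property: removing a whole block leaves the other blocks unchanged. A block with mean $u$ can therefore occupy only one particular gap between the remaining scores. We show that this gap lies near $s_*(u)$ and that its length is asymptotically that of an ordinary spacing.

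### 3.1 Theoretical Results

**Assumption 1.** *The observations are i.i.d., $S$ is uniform on $[0,1]$, $\mathbb E|Y|<\infty$, and the conditional laws have Lebesgue densities $p_s$.*

**Assumption 2.** *The map $s\mapsto p_s(y)$ is continuous on $[0,1]$ for every $y$. For some nondecreasing Hölder continuous function $\ell$,*

$$
\|\sqrt{p_s}-\sqrt{p_t}\|_2\le|\ell(s)-\ell(t)|.
$$

We write $L=\ell(1)-\ell(0)$. For Gaussian noise of constant variance, Assumption 2 holds whenever $\theta$ is Lipschitz. Throughout, $G_k$ denotes a Gamma$(k,1)$ variable.

Theorem 1 answers question (i). Its proof is in Appendix A.2.

**Theorem 1 (Poisson law of the small level sets).** *Suppose Assumptions 1 and 2 hold. Fix $b\ge1$ and let $n\to\infty$.*

*(a) The set of response vectors of the blocks of size at most $b$ converges in total variation to the Poisson process on $\mathcal E_1\cup\dots\cup\mathcal E_b$ with intensity $\lambda(y)\,dy$. In particular, $N_1,\dots,N_b$ converge, with all joint moments, to independent Poisson variables with means $C_k/k$.*

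*(b) Mark each such block by the left endpoint of its stratum and by $n$ times its mass. The marked process converges in distribution, and a limit point $y\in\mathcal E_k$ carries the marks $s_*(\bar y)$ and an independent copy of $G_k$. Jointly, $n$ times the mass of the initial stratum converges to an independent $G_1$.*

Without signal, $C_k=1$, and we recover the classical limit. The next proposition, proved in Appendix A.3, evaluates $C_k$ under monotonicity.

**Proposition 1 (Shtarkov form).** *Let $\theta$ be continuous and nondecreasing.*

*(a) If the $p_s$ belong to a one-parameter natural exponential family, then*

$$
C_k=\int_{\mathbb R^k}\max_{s\in[0,1]}\prod_{j=1}^kp_s(y_j)\,dy .
$$

*(b) If $p_s$ is the $\mathcal N(\theta(s),\sigma^2(s))$ density, then*

$$
C_k=1+J\sqrt{\frac{k}{2\pi}},\qquad J=\int_{\theta(0)}^{\theta(1)}\frac{du}{\sigma(s_*(u))}.
$$

In case (a), $\log C_k$ is the minimax log-loss regret for predicting $k$ observations against the family $\{p_s\}$ (Shtarkov, 1987).

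**Remark (uniform self-calibration).** Take $Y=S+\varepsilon$ with standard normal noise, and let $x>0$. The number of singleton blocks with value outside $[-x,1+x]$ converges to Poisson$(2\Phi(-x))$. Every stratum has true mean in $[0,1]$, so the largest calibration error does not tend to zero. The uniform convergence asserted in Theorem 2 of Bensimon et al. (2026) therefore fails as stated. This is the familiar boundary inconsistency of monotone estimators (Woodroofe and Sun, 1993). It does not affect their coverage or FDR theorems.

## 4 Uninformative Prediction Intervals

We now turn to question (ii). A block of size $k$ attracts a test point with probability about $G_k/n$. It contains approximately a Poisson number of points of $\mathcal D_2$, with mean $G_kn_2/n$. Summing over blocks gives the following result, proved in Appendix A.5.

**Theorem 2 (Exact frequency of uninformative intervals).** *Suppose Assumptions 1 and 2 hold, $\alpha<1/2$, and $n_2/n\to\rho\in(0,\infty)$. Put $\beta_k=\mathbb P\{\mathrm{Bin}(k+d,\frac{\rho}{1+\rho})<d\}$. For both sICP and tICP,*

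$$
n\,\mathbb P(\text{uninformative})\ \longrightarrow\ \kappa:=\beta_1+\sum_{k\ge1}C_k\beta_k<\infty .
$$

*If also $m/n\to\tau\in(0,\infty)$, the probability that all $m$ intervals are informative converges to*

$$
(1-\gamma_1)\exp\Big(-\sum_{k\ge1}\frac{C_k\gamma_k}{k}\Big),
\qquad
\gamma_k=\mathbb E\Big[(1-e^{-\tau G_k})\sum_{j<d}e^{-\rho G_k}\frac{(\rho G_k)^j}{j!}\Big].
$$

*In the Gaussian model of Proposition 1(b) with $J>0$, we have $\kappa\sim\frac{2J}{3\sqrt{2\pi}}(\rho\alpha)^{-3/2}$ as $\alpha\to0$.*

Thus, when the test set is comparable in size to the calibration set, the average interval width is infinite with a probability that does not vanish.

The order $\alpha^{-3/2}/n$ is also a finite-sample upper bound, even when $p_s$ depends on $s$ arbitrarily. The proof is in Appendix A.6.

**Theorem 3 (Finite-sample bound).** *Suppose Assumption 1 holds, $0\le Y\le1$, and $p_s\le M$ for all $s$. There is a universal constant $K_0$ such that, for all $n_2\ge n\ge1$ and $\alpha<1/2$,*

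$$
\mathbb P(\text{uninformative})\le\frac{K_0M}{n\,\alpha^{3/2}}.
$$

*For $M\ge4$ and all sufficiently small $\alpha$, this order is attained as $n=n_2\to\infty$.*

## 5 From Prediction to Selection

Each small stratum gives ICS a separate chance to select by accident. These accidents dominate the pooled selection set when no large stratum qualifies. Theorem 4 measures the effect in the simplest regression model. Its proof is in Appendix A.7.

**Theorem 4 (Pooled FDR in the Gaussian linear model).** *Let $Y=JS+\varepsilon$ with $J\ge0$ and independent $\varepsilon\sim\mathcal N(0,1)$. Let $n_2=m=n$.*

*(a) If every candidate is null ($c=\infty$) and $q<1/2$, the pooled FDR of randomized ICS converges to*

$$
1-\Big(1-\frac q6\Big)\exp\Big\{-q\sum_{k\ge1}\Big(\frac1k+\frac{J}{\sqrt{2\pi k}}\Big)\big(2^{-k}-3^{-k}\big)\Big\}.
$$

*This limit tends to one as $J\to\infty$.*

*(b) Let $J=1$, and let $F(q)$ denote either $\sup_{c\in\mathbb R}\liminf_n\mathrm{FDR}$ or $\sup_{c\in\mathbb R}\limsup_n\mathrm{FDR}$. As $q\to0$,*

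$$
F(q)\asymp\frac{q^{2/3}}{\log^{1/3}(1/q)}\quad\text{(randomized)},
\qquad
F(q)\sim\frac q2\log\frac1q\quad\text{(deterministic)}.
$$

The inflation factor $F(q)/q$ is thus unbounded, although the regression is linear and homoscedastic and the sample size tends to infinity. Removing the small strata removes the inflation, as shown in Appendix A.8.

**Theorem 5 (A minimum stratum size).** *Suppose Assumptions 1 and 2 hold and $n_2\ge n$. Run either version of ICS only in the strata whose blocks have at least $b\ge2$ points. For all $n$, $m$, $c$ and $q$, the pooled FDR satisfies*

$$
\mathrm{FDR}\le q+K_L\sqrt{\frac{\log b}{b}},
$$

*where $K_L$ depends only on $L$.*

Any sequence $b\to\infty$, however slow, therefore gives asymptotic pooled control. The retained strata depend only on $\mathcal D_1$, so the within-stratum guarantees are preserved. For fixed $b$ and $m=O(n)$, Theorem 1(b) shows that only $O_{\mathbb P}(1)$ candidates are discarded.

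## 6 Numerical Studies

Table 2 evaluates the limiting formulas above. Its entries are not simulation results.

**Table 2.** *Limits for $Y=JS+\varepsilon$ with $n_2=m=n$ and $\alpha=q=0.1$.*

| | $J=0$ | $J=1$ | $J=10$ | $J=50$ |
|---|---|---|---|---|
| Mean number of singleton blocks | 1.00 | 1.40 | 4.99 | 20.9 |
| Mean number $\kappa$ of infinite intervals | 8.99 | 16.1 | 80.1 | 365 |
| Pooled FDR of randomized ICS, all candidates null | 0.045 | 0.058 | 0.17 | 0.54 |

For every $J\ge0$, the limiting probability that some test interval is infinite exceeds $0.93$.

## 7 Conclusion

The small level sets of isotonic calibration follow a Poisson law whose intensity is an explicit likelihood integral. This law determines how often isotonic conformal intervals are uninformative, and it explains the excess pooled error of isotonic conformal selection. Our limit theorem treats fixed block sizes and continuous responses. Discrete responses, jumps in the regression function, and block sizes growing toward $n^{2/3}$ are not covered.

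## A Proofs

### A.1 Three Lemmas

For $z\in\mathbb R^N$, let $W_u(a)=\sum_{i\le a}(z_i-u)$ for $0\le a\le N$. Write $A(u;z)=a$ if $a$ is the unique minimizer of $W_u$.

The isotonic fit is the slope of the greatest convex minorant of the partial sums (Robertson et al., 1988). We use three immediate consequences.

- The blocks are the unique decomposition of $z$ into irreducible runs with strictly increasing means.
- If a block $\{a+1,\dots,a+k\}$ has mean $u$, then both $a$ and $a+k$ minimize $W_u$.
- $A(u;z)=a$ if and only if $a$ is a block boundary, all earlier blocks have mean below $u$, and all later blocks have mean above $u$.

For a sample of size $N$ with ordered responses $\mathbf Y$ and fixed $u$, the index $A=A(u;\mathbf Y)$ exists almost surely. Define the gap $\Gamma_N(u)=(S_{(A)},S_{(A+1)})$. Write $(n)_K=n!/(n-K)!$, and $|\cdot|$ for Lebesgue measure.

**Lemma 1 (Insertion formula).** *Suppose Assumption 1 holds. Let $y^1,\dots,y^r$ be irreducible, with means $u_1<\dots<u_r$ and concatenation $(y_1,\dots,y_K)$, where $K\le n$. The $r$-th factorial moment density of the response vectors of the blocks is*

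$$
R_n^{(r)}(y^1,\dots,y^r)=(n)_K\,\mathbb E\int_T\prod_{i=1}^Kp_{t_i}(y_i)\,dt. \tag{1}
$$

*Here $T$ is the set of $t_1<\dots<t_K$ such that $t_i\in\Gamma_{n-K}(u_l)$ whenever $y_i$ belongs to $y^l$. Restricting $T$ restricts the scores of the counted blocks in the same way.*

*Proof.* Insert the runs $y^l$, in order, into a sequence $z$ after positions $a_1\le\dots\le a_r$. Suppose they are blocks of the new sequence. The remaining blocks are irreducible with increasing means, so they are the blocks of $z$. Hence $a_l=A(u_l;z)$ for all $l$.

Conversely, insertion at these positions gives a decomposition into irreducible runs with increasing means, so the $y^l$ are blocks.

There are $(n)_K$ ordered choices of the observations that form the runs. Condition on their scores and responses, and apply the equivalence to the other $n-K$ observations. ∎

The next lemma uses a resampling argument in the style of Efron (1965).

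**Lemma 2 (Gap moments).** *(a) Fix a sequence, a level $u$ and $j\ge1$. At most $j+1$ indices $a$ have the property that deleting positions $a+1,\dots,a+j$ leaves a sequence $z$ with $A(u;z)=a$.*

*(b) Under Assumption 1, $(N+j)_j\,\mathbb E|\Gamma_N(u)|^j\le(j+1)!$.*

*Proof.* (a) For such an $a$, the function $W_u$ of the full sequence exceeds $W_u(a)$ before $a$ and exceeds $W_u(a+j)$ after $a+j$. So any fixed minimizer lies in $[a,a+j]$, which leaves at most $j+1$ choices of $a$.

(b) The moment $\mathbb E|\Gamma_N(u)|^j$ is the probability that $j$ fresh observations all have scores in $\Gamma_N(u)$. Given the enlarged ordered sample, their set of positions is uniform over $\binom{N+j}{j}$ subsets. By (a), at most $j+1$ subsets qualify. ∎

**Lemma 3 (The responses reveal little about the spacings).** *Suppose Assumptions 1 and 2 hold. For a sample of size $N$, let $D_a=S_{(a+1)}-S_{(a)}$. Let $\varphi$ be bounded and continuous, and let $\xi_1,\dots,\xi_r$ be independent standard exponentials. Then*

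$$
\mathbb E\max_{a_1,\dots,a_r\ \mathrm{distinct}}\Big|\mathbb E\big[\varphi(ND_{a_1},\dots,ND_{a_r})\mid\mathbf Y\big]-\mathbb E\varphi(\xi_1,\dots,\xi_r)\Big|\longrightarrow0 .
$$

*Proof.* Group the $N+1$ spacings, by index, into consecutive cells containing between $h$ and $2h$ spacings, where $h=\lceil\log^2N\rceil$. Let $\Omega$ be the event that every cell with $j$ spacings has length within a factor $1\pm(\log N)^{-1/4}$ of $j/N$. Chernoff's bound and a union bound give $\mathbb P(\Omega)\to1$.

Generate $\mathbf Y'$ in the same way as $\mathbf Y$, but with each score replaced by the left endpoint of its cell. Total variation is at most Hellinger distance, and squared Hellinger distance is subadditive over products. Given the scores, the squared total variation distance between the laws of $\mathbf Y$ and $\mathbf Y'$ is therefore at most

$$
2h\sum_{\text{cells}}(\Delta\ell)^2\le2hL\max_{\text{cells}}\Delta\ell,
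$$

where $\Delta\ell$ is the increment of $\ell$ over a cell. On $\Omega$ this tends to zero, by Hölder continuity.

Let $a(\mathbf Y)$ attain the maximum in the statement, and let $g(\mathbf Y)=\pm1$ be the corresponding sign. The quantity to be bounded is

$$
\mathbb E\big[g(\mathbf Y)\{\varphi(ND_{a(\mathbf Y)})-\mathbb E\varphi(\xi)\}\big].
$$

Replacing $\mathbf Y$ by $\mathbf Y'$ changes it by $o(1)$.

Given $\mathbf Y'$ and the cell endpoints, the indices $a(\mathbf Y')$ are fixed and the cells are independent. The spacings in a cell are distributed as its length times $\xi_i/\sum_{i'}\xi_{i'}$. On $\Omega$, the law of large numbers shows that any $r$ distinct spacings, multiplied by $N$, converge in law to independent standard exponentials. The convergence is uniform in the choice of spacings. ∎

### A.2 Proof of Theorem 1

Let $\bar p(y)=\max_sp_s(y)$. On a finite increasing grid,

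$$
\max_ip_{s_i}\le p_{s_0}+\sum_i(p_{s_{i+1}}-p_{s_i})^+.
$$

Integrating and refining the grid gives $\int\bar p\le1+L$.

*Location of the gaps.* Consider the minimizers of $s\mapsto\int_0^s(\theta-u)$. If $u<u'$, every minimizer at $u$ is at most every minimizer at $u'$. The minimizer is therefore unique for all but countably many $u$.

Every point of $\Gamma_N(u)$ minimizes $s\mapsto N^{-1}\sum_i(Y_i-u)\mathbf 1\{S_i\le s\}$. By the uniform law of large numbers, this function converges uniformly to $\int_0^s(\theta-u)$. So, outside a countable set of $u$, both endpoints of $\Gamma_N(u)$ converge in probability to $s_*(u)$.

*Factorial moment densities.* Fix $y^1,\dots,y^r$ as in Lemma 1, with means outside that countable set. Since $|T|\le\max_l|\Gamma_{n-K}(u_l)|^K$, Lemma 2 gives

$$
\mathbb E\big[(n)_K|T|\big]\le r(K+1)!,\qquad \mathbb E\big[((n)_K|T|)^2\big]\le r(2K+1)!. \tag{2}
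$$

Some of the $r$ gaps may coincide. Let the distinct ones have lengths $D_{a_1},D_{a_2},\dots$ and receive $j_1,j_2,\dots$ of the $K$ points. Since $A(u;\mathbf Y)$ is nondecreasing in $u$,

$$
|T|=\prod_i \frac{D_{a_i}^{j_i}}{j_i!}.
$$

The $a_i$ and $j_i$ are functions of $\mathbf Y$, and there are finitely many possible patterns $(j_i)$. For each pattern, apply Lemma 3 to a truncation of $\prod_ix_i^{j_i}/j_i!$. Remove the truncation using (2). Since $\mathbb E\xi^j/j!=1$, every pattern has the same limit, and

$$
\mathbb E\big[(n)_K|T|\big]\to1.
$$

The integrand in (1) is bounded by $\prod_i\bar p(y_i)$. It converges in probability to $\prod_l\lambda(y^l)$, uniformly over $T$. Together with (2), this gives

$$
R_n^{(r)}(y^1,\dots,y^r)\to\prod_{l=1}^r\lambda(y^l)\quad\text{almost everywhere.}
$$

Moreover, $R_n^{(r)}\le r(K+1)!\prod_i\bar p(y_i)$, which is integrable. The convergence therefore holds in $L^1$ on $(\mathcal E_1\cup\dots\cup\mathcal E_b)^r$, for every $r$.

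*Total variation.* Let $\Lambda$ be the integral of $\lambda$ over $\mathcal E_1\cup\dots\cup\mathcal E_b$. Let $Q_n^{(r)}$ be the Janossy density of the process, that is, the density of consisting of exactly $r$ given points. Bonferroni's inequalities state that, for integers $V\ge0$,

$$
\Big|\mathbf 1\{V=0\}-\sum_{i<I}(-1)^i\tbinom Vi\Big|\le\tbinom VI.
$$

Applied to the number of further points, they give

$$
\Big\|Q_n^{(r)}-\sum_{i<I}\frac{(-1)^i}{i!}\int R_n^{(r+i)}(\cdot,z)\,dz\Big\|_1\le\frac{\|R_n^{(r+I)}\|_1}{I!}\longrightarrow\frac{\Lambda^{r+I}}{I!}.
$$

Letting $n\to\infty$ and then $I\to\infty$ shows that $Q_n^{(r)}\to e^{-\Lambda}\prod_l\lambda(y^l)$ in $L^1$ for every $r\ge0$. These limits are the Janossy densities of the Poisson process, whose law has total mass one. This proves convergence in total variation. The moments converge because the $R_n^{(r)}$ converge in $L^1$.

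Spitzer's (1956) cycle lemma states that, for almost every $y\in\mathbb R^k$, exactly one cyclic shift of $y$ lies in $\mathcal E_k$. Since $\lambda$ is symmetric, $\int_{\mathcal E_k}\lambda=C_k/k$. This proves (a).

*Marks.* Use (1) with $r=1$ and $T$ restricted to $|t_1-s_*(\bar y)|>\epsilon$. The argument above shows that the expected number of such blocks of size at most $b$ tends to zero. This gives the locations.

The mass of a block of size $k$ is a sum of $k$ spacings whose indices are functions of $\mathbf Y$. Different strata use disjoint spacings, and the initial stratum uses $D_0$. The total number of spacings involved is tight by (a). Lemma 3 now gives the independent Gamma marks. ∎

### A.3 Proof of Proposition 1

We have $s_*(u)=0$ for $u<\theta(0)$ and $s_*(u)=1$ for $u>\theta(1)$. In between, $\theta(s_*(u))=u$.

In a natural exponential family, the likelihood increases in the mean parameter below $\bar y$ and decreases above it. It is therefore maximized at $s_*(\bar y)$, which proves (a).

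For (b), change variables from $y_k$ to $u=\bar y$. This gives $C_k=\int g_k(u;s_*(u))\,du$, where $g_k(\cdot;s)$ is the density of the mean of $k$ draws from $p_s$. In the Gaussian case, each outer range of $u$ contributes $1/2$. On the inner range, the integrand is $\sqrt{k/(2\pi)}/\sigma(s_*(u))$. ∎

### A.4 A Uniform Bound for Larger Blocks

Write $w_B$ for the mass of a block $B$.

**Lemma 4.** *Under Assumptions 1 and 2, let $\delta=1/(2e(1+L))$. For all $n$, $k$ and $\zeta>0$,*

$$
\mathbb E\sum_{B\text{ of size }k}e^{-\zeta nw_B}\le(k+1)(1+kL)e^{-\zeta\delta k}+\frac2\delta\,2^{-k}.
$$

*Proof.* Condition on the scores, and put $p^a(y)=\prod_{j\le k}p_{S_{(a+j)}}(y_j)$. Let $F_a(u)$ be the event that deleting positions $a+1,\dots,a+k$ leaves a sequence $z$ with $A(u;z)=a$. By the equivalence in the proof of Lemma 1, independence, and Lemma 2(a),

$$
\mathbb EN_k=\int_{\mathcal E_k}\sum_ap^a(y)\,\mathbb P(F_a(\bar y))\,dy\le(k+1)\int\max_ap^a(y)\,dy.
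$$

The last integral is at most $1+\sum_a\mathrm{TV}(p^a,p^{a+1})\le1+kL$. Blocks with $nw_B>\delta k$ therefore contribute at most the first term.

Now remove the conditioning. If $nw_B\le t$, the scores of $B$ span at most $t/n$. The corresponding part $T_t$ of $T$ has volume at most $|\Gamma_{n-k}(\bar y)|\,(t/n)^{k-1}/(k-1)!$. By Lemma 2(b),

$$
(n)_k\,\mathbb E|T_t|\le\frac{2t^{k-1}}{(k-1)!}. \tag{3}
$$

By (1), the expected number of such blocks is at most $2(1+L)^kt^{k-1}/(k-1)!$. Take $t=\delta k$ and use $k^k/k!\le e^k$ to obtain the second term. ∎

We record a consequence. Consider a sum over strata whose terms are bounded by a constant times $e^{-\zeta nw}$, where $w$ is the mass. Suppose the terms converge locally uniformly to a continuous function of the location and of $nw$. Then the expectation of the sum converges to its expectation under the limit process. Indeed, Theorem 1 and its moment convergence handle the blocks of size at most $b$. Lemma 4 makes the remainder uniformly small as $b\to\infty$.

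### A.5 Proof of Theorem 2

We have

$$
n\,\mathbb P(\text{uninformative})=\mathbb E\sum_v nw_v\,\mathbb P\{\mathrm{Bin}(n_2,w_v)<d\mid w_v\}. \tag{4}
$$

Since $\mathbb P\{\mathrm{Bin}(n_2,w)<d\}\le2^de^{-n_2w/2}$, Appendix A.4 applies. In the limit, a block of size $k$ contributes

$$
\mathbb E\big[G_k\mathbf 1\{\mathrm{Poi}(\rho G_k)<d\}\big]=k\,\mathbb P\{\mathrm{Poi}(\rho G_{k+1})<d\}=k\beta_k .
$$

For the last equality, superpose Poisson processes of rates $1$ and $\rho$. The event says that fewer than $d$ of the first $k+d$ arrivals are of the second type. Multiplying by $C_k/k$, summing, and adding $\beta_1$ for the initial stratum gives $\kappa$.

Given $\mathcal D_1$, the numbers of $\mathcal D_2$ points and test points in finitely many strata of mass $O(1/n)$ are asymptotically independent Poisson variables. A block of size $k$ thus produces an uninformative interval with limiting probability $\gamma_k$, independently of the other blocks. Poisson thinning gives the second claim, with Lemma 4 controlling the blocks larger than $b$.

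Finally, $\beta_k=\mathbb P(Z>k)$, where $Z$ counts arrivals of the first type before the $d$-th arrival of the second. As $d\to\infty$, $Z/d\to1/\rho$ in $L^2$. Hence $\sum_k\beta_k=O(d)$ and $\sum_k\sqrt k\,\beta_k\sim\frac23(d/\rho)^{3/2}$. ∎

### A.6 Proof of Theorem 3

We use the following theorem of Rogozin (1987) and Ball (1986): a sum of $h$ independent variables with densities at most $M$ has density at most $M\sqrt{2/h}$. The constants in $\lesssim$ are universal.

*Step 1: blocks of small size.* Condition on the scores. Divide the indices into consecutive cells of $h$ indices, dropping any remainder. For a cell $I=\{i+1,\dots,i+h\}$, define

$$
\psi_I(u)=hu-\max_{a\le i}\sum_{a<j\le i}(Y_{[j]}-u)-\min_{a\ge i+h}\sum_{i+h<j\le a}(Y_{[j]}-u).
$$

This function is continuous, piecewise linear, and independent of the responses in $I$. Its slope is $a^+(u)-a^-(u)$, where $a^-$ minimizes $W_u$ on $[0,i]$ and $a^+$ minimizes it on $[i+h,n]$.

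Suppose a block with mean $u$ contains $I$. Both of its endpoints minimize $W_u$, so $\sum_{j\in I}Y_{[j]}=\psi_I(u)$. Almost surely $u$ is not a breakpoint of $\psi_I$, and the block then has size $\psi_I'(u)$.

Let $U_I=\{u\in[0,1]:\psi_I'(u)<4h\}$, so that $|\psi_I(U_I)|\le4h|U_I|$. The density bound gives

$$
\mathbb P(I\text{ lies in a block of size}<4h)\le4M\sqrt{2h}\;\mathbb E|U_I|.
$$

For almost every $u$, the function $W_u$ has a unique minimizer, and it lies in $[a^-(u),a^+(u)]$ for every cell. So $u\in U_I$ forces $I$ to lie within distance $4h$ of that minimizer. At most eight cells do so, which gives $\sum_I|U_I|\le8$.

Every block with size in $[2h,4h)$ contains a cell. The expected number of such blocks is therefore $\lesssim M\sqrt h$. Also $\mathbb EN_1\le2M$, by Lemmas 1 and 2. Summing over $h=1,2,4,\dots$ yields

$$
\mathbb E\sum_{j\le k}N_j\lesssim M\sqrt k .
$$

*Step 2: strata of small mass.* In (1) with $r=1$, change variables from $y_k$ to $u=\bar y\in[0,1]$. Bound the last density by $M$ and integrate out the others. Inequality (3) uses only Assumption 1. It shows that the expected number of blocks of size $k$ and mass at most $t/n$ is at most $2Mk\,t^{k-1}/(k-1)!$.

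For $t\ge1$ and $k>2et$, this is at most $2Mk^22^{-k}$. Step 1 handles the smaller $k$, and $M\ge1$ absorbs the initial stratum. The expected number of strata of mass at most $t/n$ is thus $\lesssim M\sqrt t$ for all $t\ge1$.

*Step 3: summation.* In (4), the strata with $nw\le2d$ contribute $\lesssim Md^{3/2}$. For $j\ge1$, Chernoff's bound shows that those with $2^jd<nw\le2^{j+1}d$ contribute $\lesssim M(2^jd)^{3/2}e^{-2^jd/8}$. Summing and using $d\le1/\alpha$ proves the bound.

*Sharpness.* Let $Y=\frac14+\frac S2+\frac\varepsilon M$, where $\varepsilon$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. Assumptions 1 and 2 hold. As in Appendix A.3, $C_k=1+\frac M2g_k(0)$, where $g_k$ is the density of the mean of $k$ copies of $\varepsilon$. The local limit theorem for bounded densities gives $g_k(0)\asymp\sqrt k$. Theorem 2 then gives $\kappa\asymp M\alpha^{-3/2}$ for small $\alpha$. ∎

### A.7 Proof of Theorem 4

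We use the identity of Simes (1986): applied to independent uniforms, BH at level $\gamma\le1$ makes a rejection with probability exactly $\gamma$. Consider a stratum that contains a candidate and has $\nu_v=j$ and $z_v=0$. It makes a selection with probability

$$
r_j=\min\{1,q(j+1)\}\quad\text{(randomized)},\qquad r_j=\mathbf 1\{q(j+1)\ge1\}\quad\text{(deterministic)}.
$$

**Part (a).** Here $\mathrm{FDR}=\mathbb P(\mathcal R\ne\emptyset)$. If $\nu_v\ge1$, all $p$-values in the stratum are at least $1/2$, so nothing is selected. A block of size $k$ has $\nu_v=0$ and contains a candidate with limiting probability

$$
\mathbb E[e^{-G_k}(1-e^{-G_k})]=2^{-k}-3^{-k}.
$$

It then selects with probability $q$. The initial stratum behaves as for $k=1$. Poisson thinning, Lemma 4 and Proposition 1(b) give the formula.

**Part (b).** The null probability at score $s$ is $\eta(s)=\Phi(c-s)$. Let $\eta_v$ be its average over stratum $v$.

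*Limiting intensities.* Blocks of size $k$ have location intensity $ds/\sqrt{2\pi k}$ on $(0,1)$, and mass $1/(2k)$ at each endpoint. Summing the Gamma densities over $k$, the scaled mass $t=nw$ has intensity

$$
\mathbb E\big[\{2\pi(1+\mathrm{Poi}(t))\}^{-1/2}\big]\asymp(1+t)^{-1/2}
$$

per unit of interior location. At the two endpoints together, its intensity is $(1-e^{-t})/t$.

Given $t$, a stratum receives independent $\mathrm{Poi}(t)$ numbers of $\mathcal D_2$ points and candidates. Integrating against $e^{-t}t^j/j!$ gives two facts.

- Interior strata with $\nu_v=j$ have intensity $\asymp(j+1)^{-1/2}\,ds$. The same holds if they must also contain a candidate.
- The expected number of endpoint strata with $\nu_v=j$, including the initial stratum, is $\lesssim(j+1)^{-1}$.

*Lower bounds.* For small $x$, choose $c$ so that $\eta(1)=x$. Put $z=-\Phi^{-1}(x)\sim\sqrt{2\log(1/x)}$. Given $\mathcal D_1$, $\mathcal D_2$, the test scores and the $U_j$, each candidate is null with probability at least $x$. Hence $\mathrm{FDR}\ge x\,\mathbb P(\mathcal R\neq\emptyset)$.

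Fix $\epsilon>0$. By the Mills ratio, $\eta\le e^{2\epsilon}x$ on $(1-\epsilon/z,1)$ when $x$ is small. Count only the strata in this interval that have $z_v=0$. Poisson thinning gives

$$
\liminf_n\mathrm{FDR}\ge x(1-e^{-\mu}),\qquad 
\mu\gtrsim\frac\epsilon z\sum_{j\ge0}(j+1)^{-1/2}(1-e^{2\epsilon}x)^j\,r_j .
$$

In the randomized case, take $\epsilon=1$ and $x=q^{2/3}/\log^{1/3}(1/q)$. The terms with $j+1\le1/x$ give $\mu\gtrsim qx^{-3/2}/z\asymp1$.

In the deterministic case, take $x=aq\log(1/q)$ with $a<1/2$. The terms with $1/q\le j\le e^\epsilon/q$ give $\mu\ge q^{-1/2+ae^{3\epsilon}+o(1)}$. This diverges when $\epsilon$ is small. Both lower bounds follow.

*Upper bounds.* Condition on $\mathcal D_1$, $\mathcal D_2$, the $U_j$ and the strata of the candidates. The selection set is then fixed. The expected false discovery proportion is a weighted average of $\eta_v$ over the selecting strata, or zero if there are none. For every $x\ge0$, therefore,

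$$
\mathrm{FDR}\le x+\mathbb E\sum_v\eta_v\,\mathbf 1\{\eta_v\ge x,\ v\text{ selects}\}. \tag{5}
$$

Selection requires $z_v\le q(\nu_v+1)$. Let $x/q\to\infty$, and consider a stratum with $\nu_v=j$ and $\eta_v=\eta\ge x$. By Chernoff's bound, its selection probability is at most

$$
\mathbf 1\{q(j+1)\ge1\}\,e^{-(1-o(1))\eta j}\;+\;q(j+1)(1-\eta)^j. \tag{6}
$$

The $o(1)$ refers to $q\to0$ and is uniform in $j$ and $\eta$. The second term covers $z_v=0$ and is needed only in the randomized case.

Both terms decay exponentially in $j$. After approximating $\mathbf 1\{\eta\ge x\}$ from above by continuous functions, Appendix A.4 lets us bound the limit superior of (5) using the intensities above.

For $j+1\ge1/q$, those intensities are $\lesssim\sqrt q$. The first term of (6) thus contributes $\lesssim\sqrt q\,e^{-(1-o(1))x/q}$. This is $o(q)$ whenever $x\ge aq\log(1/q)$ with $a>1/2$, which proves the deterministic upper bound.

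The second term of (6) contributes

$$
\lesssim q+q\int_0^1\eta(s)^{-1/2}\mathbf 1\{\eta(s)\ge x\}\,ds\ \lesssim\ \frac{q}{\sqrt{x\log(1/x)}}.
$$

For the last step, the integrand is at most $x^{-1/4}$ where $\eta\ge\sqrt x$. Elsewhere, $|d\log\eta/ds|\gtrsim\sqrt{\log(1/x)}$, and we change variables to $\eta$. With $x=q^{2/3}/\log^{1/3}(1/q)$, this contribution is $O(x)$. All bounds are uniform in $c$, which completes the proof. ∎

### A.8 Proof of Theorem 5

The derivation of (5) holds for any distribution, with $\eta(s)=\mathbb P(Y\le c\mid S=s)$. Apply it with $x=q+\epsilon$. We may assume $x\le1$, since otherwise $\mathrm{FDR}\le q+\epsilon$ trivially.

Suppose $\eta_v\ge x$. Markov's inequality and Hoeffding's lemma with parameter $4\epsilon$ give

$$
\mathbb P\{q\nu_v-z_v\ge-q\mid\mathcal D_1\}\le e^{4\epsilon q}\big(1-w_v+w_ve^{-2\epsilon^2}\big)^{n_2}\le e^{1-\epsilon^2nw_v/2}.
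$$

This bounds the probability that $v$ selects. By Lemma 4,

$$
\mathrm{FDR}\le q+\epsilon+e\sum_{k\ge b}\Big\{(k+1)(1+kL)e^{-\epsilon^2\delta k/2}+\frac2\delta2^{-k}\Big\}.
$$

Choose $\epsilon^2=8\log b/(\delta b)$. The exponential factor becomes $b^{-4k/b}$, so the sum is $\lesssim(1+L)/b$. ∎
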